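\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\col}{\operatorname{col}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\calx}{\mathcal{X}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\calp}{\mathcal{P}}
\newcommand{\calg}{\mathcal{G}}

\title{\LARGE \bf A Sharp $3/4$-Power Law for Single-Coil Sensorless Magnetic Levitation with Small Bounded Noise and Slow Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a single-coil, 1-DOF magnetic levitation system can be regulated without a position sensor. The voltage is bounded and the current is measured with an error of at most $\delta$. The resistance and the load are unknown and drift in given intervals, with their first four derivatives bounded by $L$. The mass and the magnetic characteristic, which may be nonlinear, are known. Under saliency, nonzero stiffness and reachability assumptions, we prove that the smallest worst-case steady-state position error, over all causal controllers, is $(C_\star+o(1))\delta^{3/4}$ as $\delta,L\to0$, with $C_\star$ in closed form. The lower bound holds however slowly the load drifts, even if the resistance is known. The upper bound is achieved by square-wave injection with a period of order $\delta^{1/4}$, and its proof covers the full nonlinear closed loop. We also show that persistent oscillation is necessary for high accuracy, and that at the worst operating point every asymptotically optimal family of controllers must repeatedly reproduce this square wave.
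\end{abstract}

\section{Introduction}
\label{sec1}

In a sensorless, or self-sensing, magnetic levitation (MagLev) system the coil that carries the load also serves as the position sensor. This reduces the cost and the size of magnetic bearings and suspensions, and it has been studied since \cite{vischer}. The standard test case is the levitated ball. Nonlinear observers that need no probing are given in \cite{bobtsov} and, for a two-coil bearing, in \cite{zarina}. They use known parameters and converge under excitation conditions that are hard to meet in regulation.

Excitation can be supplied by injecting a high-frequency voltage. The averaging analysis of \cite{combes} shows that this creates an additional, virtual, output. Yi, Ortega, Siguerdidjane and Zhang \cite{yi} use it to estimate the state and the resistance of the levitated ball. Assuming that the states are bounded, they obtain an estimation error $\bigo(\eps)$, where $\eps$ is the probing period. In their experiments a shorter period improves the accuracy but increases the jitter. The analysis in \cite[Sec.~3.4]{yi2} gives the error bound $\bigo(\eps+\delta/\eps)$ for noise of size $\delta$, whose best value is of order $\delta^{1/2}$. Square and PWM carriers are used in \cite{yoon,surroop}, and more accurate demodulators are studied in \cite{surroop2}.

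Each of these works analyzes a particular scheme. The known limitations of self-sensing, on the other hand, concern linearized models. The time-invariant linearization has poor robustness \cite{thibeault}, and the linearization about a prescribed periodic ripple behaves better \cite{maslen,peterson}. To our knowledge, three basic questions have not been answered. What accuracy can a sensorless controller achieve? Is injection necessary? Which signal should be injected?

In this paper we answer them for small bounded noise and slow, smooth drift of the load and the resistance. For the levitated ball with voltage limit $U$, and initial states from which the target is reachable, the smallest worst-case steady-state error is asymptotic to
\begin{equation}
\label{ball}
\frac43\Big(\frac{2w_+}{km}\Big)^{1/8}\,\frac{G(\nu)^{1/4}}{\sqrt U}\,(k\delta)^{3/4}.
\end{equation}
Here $m$ is the mass, $k$ is the inductance constant, $w_+$ is the largest load per unit mass, $\nu<1$ is the largest fraction of $U$ needed to hold the load, and $G$ is the elementary function \eqref{G}. The minimum is over all causal controllers, of any dimension and structure. We prove the result for a class of magnetic characteristics that allows leakage and moderate saturation. We also prove that a controller whose noise-free response comes to rest has an error bounded below independently of $\delta$, and that optimal accuracy forces a specific square wave.

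The exponent comes from a conflict between probing and regulation, of the kind studied in dual control \cite{feldbaum}. A flux ripple of amplitude $A$ leaves the position uncertain by about $\delta/A$. With a bounded voltage this ripple has a period of order at least $A$, so it shakes the ball by about $A^3$. The two errors balance at $A\sim\delta^{1/4}$.

Several tools in the proofs are classical. The bound on the shaking is the third-order case of H\"ormander's form \cite{hormander} of the Landau--Kolmogorov inequality. Indistinguishable trajectories and central estimates come from set-membership estimation \cite{milanese}. We build the former with an exponential dichotomy \cite{coppel}, and our gain schedule is of the type used in prescribed-time stabilization \cite{song}. The new steps are the construction of a hidden drift against an arbitrary controller, an observability estimate with a sharp constant, and a feedback that preserves this constant.

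Section \ref{sec2} states the problem and Section \ref{sec3} introduces the optimal probing signal. The lower bounds are proved in Section \ref{sec4}. Sections \ref{sec5} and \ref{sec6} contain the observer, the controller and the main result, Proposition \ref{main}. Section \ref{sec7} specializes it to the ball, and Section \ref{sec8} discusses its scope.\\

\textbf{Notation.} The subscripts $i,q,\lambda$ on a function denote partial derivatives. $\|\cdot\|$ is the supremum norm and $\osc f:=\sup f-\inf f$. Unless otherwise stated, the constants in $\bigo(\cdot)$ depend only on the data $W,m,U,q_\star,P,\calx$ of Section \ref{sec2}. From now on
$$
\eps:=\delta^{1/4}.
$$

\section{Model and Problem Formulation}
\label{sec2}

Let $W(i,q)$ be the magnetic co-energy, as a function of the current and the position. It is smooth and even in $i$ on $\Omega:=(-i_{\max},i_{\max})\times Q$, where $i_{\max}\le\infty$ and $Q$ is an open interval. With $\Lambda:=W_i$ and $\Phi:=W_q/m$, the model is
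\begin{equation}
\label{model}
\begin{aligned}
\dot\lambda&=u-R(t)i, & \lambda&=\Lambda(i,q),\\
\dot q&=v, & \dot v&=\Phi(i,q)-w(t),\\
y&=i+n(t), & |u|&\le U,
\end{aligned}
\end{equation}
where $\lambda$ is the flux linkage, $u$ the voltage, $R$ the resistance, $n$ the noise, and $w$ the load per unit mass, gravity included. The state is $x:=\col(i,q,v)$. Solutions are required to stay in $\Omega\times\rea$, which excludes contact with the magnet. The model is invariant under a change of sign of $(i,\lambda,u,n,y)$, which we call \emph{mirroring}. The ball of \cite{yi} corresponds to
\begin{equation}
\label{Wball}
W=\frac{ki^2}{2(c-q)},\qquad \Omega=\rea\times(-\infty,c).
\end{equation}

\begin{assumption}[Saliency]
\label{ass1}
$\Lambda_i>0$ and $\Lambda_{iq}>0$ on $\Omega$.
\end{assumption}

Since $\Lambda$ is odd in $i$, it follows that $m\Phi_i=\Lambda_q$ has the sign of $i$. Define
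$$
b:=\Phi_i/\Lambda_i,\qquad \sigma:=\Lambda_{iq}/\Lambda_i^2 .
$$
The virtual output of \cite{combes} is here $1/\Lambda_i$, and $-\sigma$ is its derivative with respect to $q$. The function $b$ is the gain from voltage to jerk:
\begin{equation}
\label{jerk}
q^{(3)}=b\,(u-Ri-\Lambda_qv)+\Phi_qv-\dot w .
\end{equation}

The desired position is $q_\star\in Q$. The unknown parameter $p:=(R,w)$ takes values in $P:=[R_-,R_+]\times[w_-,w_+]$, where $0<R_-\le R_+$ and $w_-<w_+$.

\begin{assumption}[Operating points]
\label{ass2}
For each $p\in P$ there is $i_p\in(0,i_{\max})$ such that
$$
\Phi(i_p,q_\star)=w,\qquad Ri_p<U,\qquad \Phi_q(i_p,q_\star)\ne0 .
$$
\end{assumption}

The current $i_p$ is unique and smooth in $p$. We write $x_p:=\col(i_p,q_\star,0)$, $u_p:=Ri_p$ and $\nu_p:=u_p/U$. The values of $\Lambda,b,\sigma$ at $x_p$ are denoted $\lambda_p,b_p,\sigma_p$.

\begin{assumption}[Initial conditions]
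\label{ass3}
The pair $(x(0),p(0))$ lies in a compact set $\calx\subset\Omega\times\rea\times P$. For each $p\in P$ the set $\calx_p:=\{x:(x,p)\in\calx\}$ has nonempty interior. With the parameter frozen at $p$, each point of $\calx_p$ can be steered arbitrarily close to $x_p$, or to its mirror image, by inputs with $|u|\le U$.
\end{assumption}

Let $\calp_L$ be the class of $P$-valued $C^4$ functions of time whose first four derivatives are bounded by $L$. A \emph{scenario} consists of $p(\cdot)\in\calp_L$, an initial state with $(x(0),p(0))\in\calx$, and a measurable noise with $|n(t)|\le\delta$. A \emph{controller} is any causal map from $y$ to a measurable $u$ with $|u|\le U$. Its \emph{error} is
$$
E:=\sup\ \limsup_{t\to\infty}|q(t)-q_\star|,
$$
where the supremum is over all scenarios and closed-loop solutions. We set $E=\infty$ if some scenario has no solution on $[0,\infty)$.\\

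\noindent\textbf{Minimax Sensorless Regulation Problem.} Let $E_\star(\delta,L)$ be the infimum of $E$ over all controllers, for $\delta,L>0$. Find its asymptotic behavior as $\delta,L\to0$, and controllers that attain it.

\begin{remark}
Assumption \ref{ass3} holds for small neighborhoods of the equilibria, because the linearization is controllable and $\nu_p<1$. Its reachability part cannot be weakened: by Lemma \ref{tail} below, it holds whenever arbitrarily small errors are achievable.
\end{remark}

\section{Signal Injection and Position Ripple}
\label{sec3}

Fix $0<\alpha\le\beta$ and $a>0$, and put $T:=2a/\alpha+2a/\beta$. Let $\varphi$ be the $T$-periodic $C^2$ function of zero mean such that $\varphi'''=\alpha$ on the \emph{rising pulse} $(0,2a/\alpha)$ and $\varphi'''=-\beta$ on the \emph{falling pulse} $(2a/\alpha,T)$. Then $\varphi''$ is a triangular wave between $-a$ and $a$, and $\varphi$ is odd about the center of each pulse.

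With $t$ measured from the respective center, $\varphi'$ equals $\alpha t^2/2-c_1$ on a rising pulse and $c_2-\beta t^2/2$ on a falling one. Since $\varphi'$ is continuous and has zero mean, $c_1=a^2(1/\alpha+2/\beta)/6$. At the switching times $\varphi'=a^2(1/\alpha-1/\beta)/3\ge0$. Hence $\varphi$ increases on each falling pulse. On each rising pulse it attains first its maximum and then its minimum, at $t=\mp\sqrt{2c_1/\alpha}$. These extreme values are $\pm\|\varphi\|$, with
\begin{equation}
\label{amp}
\|\varphi\|=\frac{a^3}{3\sqrt\alpha}\Big(\frac1{3\alpha}+\frac2{3\beta}\Big)^{3/2}.
\end{equation}

The next lemma is a local version of the third-order inequality of \cite{hormander}. We prove it because we need the case of equality.

\begin{lemma}
\label{horm}
Let $f:[-T,T]\to\rea$ have a Lipschitz second derivative, with $-\beta\le f'''\le\alpha$ a.e.\ and $|f''(0)|=a$. Then $\osc f\ge2\|\varphi\|$. If equality holds, then on some interval of length $T$ the function $f$ differs from a translate of $\varphi$ by a constant.
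\end{lemma}

\begin{proof}
The map $f(t)\mapsto-f(-t)$ preserves the hypotheses and the family of translates of $\varphi$, so we may take $f''(0)=a$. Translate $\varphi$ so that a rising pulse ends at $0$. Let $t_1<t_2\le0$ be the points of maximum and minimum of $\varphi$ in this pulse. Put $t_3:=t_1+T$, $t_4:=t_2+T$ and $g:=f-\varphi$.

We have $g''(0)=0$, with $g'''\le0$ on rising pulses and $g'''\ge0$ on falling ones. Thus $g''$ is nonnegative on $[t_1,2a/\beta]$ and nonincreasing on $[2a/\beta,t_4]$. Consequently $g'$ is nondecreasing up to some positive time, and nonincreasing from then until $t_4$.

Suppose that $\osc f\le2\|\varphi\|$. Then
$$
g(t_2)\ge g(t_1),\quad g(t_3)\le g(t_2),\quad g(t_4)\ge g(t_3).
$$
So $g'\ge0$ at a point of $(t_1,t_2)$ and at a point of $(t_3,t_4)$, and therefore on all of $[t_2,t_3]$. The middle inequality gives $g'=0$ on $[t_2,t_3]$. By monotonicity $g'\le0$ on $[t_1,t_2]$, and the first inequality gives $g'=0$ there too. Hence $g$ is constant on $[t_1,t_1+T]$, which proves both claims.
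\end{proof}

By \eqref{jerk}, the jerk available at $x_p$ lies between $-\beta_p$ and $\alpha_p$, where
$$
\alpha_p:=b_pU(1-\nu_p),\qquad\beta_p:=b_pU(1+\nu_p).
$$
For these values \eqref{amp} equals $G(\nu_p)a^3/(3b_p^2U^2)$, with
\begin{equation}
\label{G}
G(\nu):=\frac{(1-\nu/3)^{3/2}}{(1-\nu)^2(1+\nu)^{3/2}} .
\end{equation}
We will see that the total cost of probing with acceleration amplitude $a\eps$ is $\Psi_p(a)\eps^3$, where
$$
\Psi_p(a):=\frac{G(\nu_p)a^3}{3b_p^2U^2}+\frac{b_p}{\sigma_pa}.
$$
The unique minimizer and the minimum of $\Psi_p$ are
\begin{equation}
\label{Cp}
a_p:=\Big(\frac{b_p^3U^2}{\sigma_pG(\nu_p)}\Big)^{1/4},\quad
C_p:=\frac43\Big(\frac{b_pG(\nu_p)}{\sigma_p^3U^2}\Big)^{1/4}.
\end{equation}
We set
$$
C_\star:=\max_{p\in P}C_p .
$$
Let $\varphi_p$ and $T_p$ be the function and the period that correspond to $(a_p,\alpha_p,\beta_p)$. Let $s_p$ be the square wave equal to $U$ on the rising pulses and to $-U$ on the falling ones. Then
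\begin{equation}
\label{split}
\varphi_p'''=b_p(s_p-u_p),\quad
\|\varphi_p\|=\frac{C_p}4,\quad \frac{b_p}{\sigma_pa_p}=\frac{3C_p}4 .
\end{equation}

\section{Limits of Sensorless Control}
\label{sec4}

Assumptions \ref{ass1}--\ref{ass3} are in force from now on. In this section we use the coordinates $z:=\col(\lambda,q,v)$, with $z_p:=\col(\lambda_p,q_\star,0)$. We write $i=I(\lambda,q)$ and $F(\lambda,q):=\Phi(I(\lambda,q),q)$, so that $I_\lambda=1/\Lambda_i$ and $F_\lambda=b$.

\subsection{Drifts that the current does not reveal}

We first show that accurate regulation leaves little room for probing.

\begin{lemma}
\label{tail}
There is $e_0>0$ with the following property. Let a solution of \eqref{model} with constant $p\in P$ satisfy $\limsup_{t\to\infty}|q-q_\star|<e\le e_0$. Then, possibly after mirroring, for all large $t$,
$$
\lambda-\lambda_p=\bigo(e^{1/3}),\quad \ddot q=\bigo(e^{1/3}),\quad v=\bigo(e^{2/3}).
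$$
\end{lemma}

\begin{proof}
Consider only times after which $|q-q_\star|\le e$. A second difference of $q$ with unit step equals $\ddot q(t')$ for some $t'$, so $|\ddot q(t')|\le4e$. Since $\Phi$ is increasing in $|i|$ and $\Phi_i>0$ at $x_p$, we get $|i(t')|=i_p+\bigo(e)$. After mirroring, $\lambda(t')=\lambda_p+\bigo(e)$.

Fix a small $d>0$, and let $e_0$ be much smaller. In each of the two bands $d/2\le\pm(\lambda-\lambda_p)\le d$, the acceleration has constant sign and is bounded away from zero, and $\dot\lambda$ is bounded. Crossing a band therefore makes $q$ oscillate by at least a fixed positive amount. This is impossible for small $e_0$, so $|\lambda-\lambda_p|<d$ after $t'$.

Now $q$ and $\ddot q$ are uniformly bounded, hence so is $v$, and by \eqref{jerk} so is $q^{(3)}$. On a half-line the Landau--Kolmogorov inequality \cite{schoenberg} gives $\|f^{(l)}\|=\bigo(\|f\|^{1-l/3}\|f'''\|^{l/3})$ for $l=1,2$. Applied to $q-q_\star$, it bounds $v$ and $\ddot q$ as claimed. The bound on $\lambda$ follows from $\ddot q=F-w$.
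\end{proof}

The next lemma, proved in the Appendix, displaces the ball by $d$ while leaving the voltage unchanged and the current almost unchanged.

\begin{lemma}
\label{drift}
There are $d_0,\kappa_0>0$ with the following property. Consider a solution on $[0,\infty)$ with constant $p\in P$. Let $\bar z=\col(\bar\lambda,\bar q,0)$ satisfy $F(\bar\lambda,\bar q)=w$ and $|\bar z-z_p|\le d_0$, and let $\bar\sigma$ be the value of $\sigma$ at $\bar z$. Suppose that, for all large $t$,
$$
|\lambda-\bar\lambda|\le A_1\le A\le d_0,\qquad |q-\bar q|+|v|\le A^2 .
$$
Then, for any $|d|\le d_0$ and $\gamma>0$, there is a solution $\tilde x$ on $[0,\infty)$ with the same $u$ and $R$, and with $|\tilde x(0)-x(0)|\le\gamma$, such that
\begin{align*}
&\|\tilde\imath-i\|\le(\bar\sigma+\kappa_0|d|)A_1|d|+\kappa_0A^2|d|+\gamma,\\
&\limsup_{t\to\infty}|\tilde q-q-d|\le\kappa_0A^2|d|+\gamma .
\end{align*}
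Its load $\tilde w$ is smooth, satisfies $\tilde w(0)=w$ and $\|\tilde w-w\|\le\kappa_0|d|$, and has its first four derivatives bounded by $\gamma$.
\end{lemma}

\subsection{The lower bound}

A \emph{nominal run} of a controller is a closed-loop solution on $[0,\infty)$ with $n=0$, with constant $p$ such that $w_-<w<w_+$, and with $x(0)$ in the interior of $\calx_p$.

\begin{proposition}
\label{lower}
For each $M>0$ there are $\delta_0,\kappa>0$ such that the following holds for all $\delta\le\delta_0$ and $L>0$. Consider a controller with $E\le M\eps^3$ and a nominal run with $w\in[w_-+\eps,w_+-\eps]$. Put
$$
a:=\frac{\limsup|\ddot q|}{\eps},\qquad r:=\frac{\limsup q-\liminf q}{2\eps^3}.
$$
Then $1/\kappa\le a\le\kappa$ and
\begin{equation}
\label{trade}
r\ge\frac{G(\nu_p)a^3}{3b_p^2U^2}-\kappa\eps,\qquad
\frac E{\eps^3}\ge r+\frac{b_p}{\sigma_pa}-\kappa\eps .
\end{equation}
In particular, for small $\delta$ and uniformly in $L>0$,
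\begin{equation}
\label{low}
E_\star(\delta,L)\ge C_\star\delta^{3/4}-\bigo(\delta).
\end{equation}
\end{proposition}

\begin{proof}
Here the constants may depend on $M$. Apply Lemma \ref{tail} with $e=(M+1)\eps^3$, mirroring if necessary. For large $t$ we get $\lambda-\lambda_p=\bigo(\eps)$ and $v=\bigo(\eps^2)$. Hence $a=\bigo(1)$ and
\begin{equation}
\label{near}
\begin{aligned}
\ddot q&=b_p(\lambda-\lambda_p)+\bigo(\eps^2),\\
q^{(3)}&=b_p(u-u_p)+\bigo(\eps).
\end{aligned}
\end{equation}

Apply Lemma \ref{drift} with $\bar z=z_p$, $A=\bigo(\eps)$, $A_1=\eps a/b_p+\bigo(\eps^2)$ and $d=\pm D\eps^3$, where $0<D\le M+1$. Take $\gamma\le\min\{\eps^5,L\}$ so small that $\tilde x(0)\in\calx_p$. The load stays in $[w_-,w_+]$ because $\kappa_0|d|\le\eps$ for small $\delta$. For a constant $\kappa_1$,
$$
\|\tilde\imath-i\|\le(\sigma_paD/b_p+\kappa_1\eps)\,\delta .
$$
Suppose that $\sigma_paD/b_p\le1-\kappa_1\eps$. Then $i-\tilde\imath$ is an admissible noise. With this noise $\tilde x$ produces the same measurement as the nominal run, and it has the same input. It is therefore a closed-loop solution. Using both signs of $d$, we obtain
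$$
E/\eps^3\ge r+D-\bigo(\eps).
$$
For $D=M+1$ this would contradict $E\le M\eps^3$. Thus $\sigma_pa(M+1)/b_p>1-\kappa_1\eps$, which bounds $a$ from below. It also allows the choice $D=(1-\kappa_1\eps)b_p/(\sigma_pa)$, which gives the second inequality in \eqref{trade}.

For the first one, take $t_l\to\infty$ with $|\ddot q(t_l)|/\eps\to a$, and apply Lemma \ref{horm} to $\tau\mapsto q(t_l+\eps\tau)/\eps^3$. By \eqref{near}, its third derivative lies between $-\beta_p-\bigo(\eps)$ and $\alpha_p+\bigo(\eps)$. The inequality follows from \eqref{amp}.

Finally, take $M=C_\star$ and $p$ within $\eps$ of a maximizer of $C_p$. Either $E>C_\star\eps^3$, or \eqref{trade} gives $E/\eps^3\ge\Psi_p(a)-2\kappa\eps\ge C_\star-\bigo(\eps)$. This proves \eqref{low}.
\end{proof}

\subsection{Necessity of signal injection}

\begin{proposition}
\label{necessity}
(i) For each $p\in P$ with $w_-<w<w_+$ there is $E_p>0$, independent of $\delta>0$ and $L>0$, with the following property. If a nominal run at $p$ converges to a point of the state space, then the controller has error $E\ge E_p$.

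(ii) Let $\delta_l\to0$ and $L_l>0$, and consider controllers whose errors satisfy $E_l/\delta_l^{3/4}\to C_\star$. Let $p$ be a maximizer of $C_p$. Let $u_l$ be the inputs in nominal runs whose parameters tend to $p$ and whose loads lie in $[w_-+\eps_l,w_+-\eps_l]$. Define
$$
\Gamma_l(t):=\min_{\tau_0,\,\pm}\int_0^{T_p}\big|u_l(t+\eps_l\tau)\pm s_p(\tau+\tau_0)\big|\,d\tau .
$$
Then $\lim_{l\to\infty}\liminf_{t\to\infty}\Gamma_l(t)=0$.
\end{proposition}

\begin{proof}
(i) The limit $\bar z$ has zero velocity and satisfies $F(\bar\lambda,\bar q)=w$ and $|\bar q-q_\star|\le E$. If $E$ is below a fixed threshold, then $|\bar z-z_p|\le d_0$ after mirroring. Fix $d_1\in(0,d_0]$ with $w\pm\kappa_0d_1\in[w_-,w_+]$. Lemma \ref{drift} applies with $d=\pm d_1$ and with $A$ and $\gamma$ arbitrarily small. The resulting solutions are closed-loop solutions as before, so $E\ge d_1$.

(ii) Suppose that, along a subsequence, $\liminf_t\Gamma_l(t)>\gamma$ for some $\gamma>0$. Let $a_l,r_l$ be as in Proposition \ref{lower}. Since $\Psi_p$ has a unique minimizer, \eqref{trade} and \eqref{split} give $a_l\to a_p$ and $r_l\to\|\varphi_p\|$.

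Choose times $t_l$ with $|\ddot q_l(t_l)|/\eps_l\to a_p$. Take them so late that, on $[t_l-1,\infty)$, we have $\Gamma_l>\gamma$, the estimates \eqref{near} hold after mirroring, and $\osc q_l\le2(r_l+1/l)\eps_l^3$. The functions
$$
f_l(\tau):=\big(q_l(t_l+\eps_l\tau)-q_l(t_l)\big)/\eps_l^3
$$
and their first three derivatives are uniformly bounded on $[-T_p,T_p]$. A subsequence converges in $C^2$ to a function for which equality holds in Lemma \ref{horm}.

By \eqref{near} and \eqref{split}, on an interval of length $T_p$ the rescaled inputs then converge weakly to a translate $s$ of $s_p$. Since $|u_l|\le U=|s|$, we have $|s-u_l|=(s-u_l)s/U$. The convergence therefore holds in $L^1$, contradicting $\Gamma_l>\gamma$.
\end{proof}

\section{Adaptive Observer Design}
\label{sec5}

Fix a compact box $\calk\subset\Omega\times\rea$ whose interior contains all initial states, all $x_p$, and their mirror images. A \emph{pulse train} is a piecewise constant input whose values alternate in sign and have modulus in $[U/2,U]$, and whose pulses last between $\eps/\ell$ and $\ell\eps$. The constant $\ell\ge1$ is fixed so that every $s_p(t/\eps)$ is a pulse train. Put $N_\eps:=\lceil\eps^{-1/3}\rceil$ and $i_0:=\frac12\min_Pi_p$.

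On a block of six consecutive pulses that starts at $t_*$ we use the time $\tau:=(t-t_*)/\eps$ and define
$$
V(\tau):=\int_0^\tau u(t_*+\eps\tau')\,d\tau' .
$$
Let $D_u$ be the uniform distance, on the block, from $V$ to the polynomials of degree at most four.

\begin{proposition}
\label{obs}
Consider two solutions $x_1,x_2$ in $\calk$, with parameters in $\calp_1$, driven by the same pulse train. Write $\Delta$ for the second minus the first, and suppose that $|\Delta i|\le2\delta$. For small $\delta$ the following holds.

(i) On every block of six pulses,
$$
\begin{gathered}
\Delta q^{(l)}=\bigo(\eps^{3-l}),\quad l=0,1,2,\\
\Delta R=\bigo(\eps^2),\qquad\Delta w=\bigo(\eps).
\end{gathered}
$$

(ii) If the train has $N_\eps$ pulses and $i_1\ge i_0$ throughout, then on its last block
$$
\begin{gathered}
\Delta\dot q=\bigo(\eps^{7/3}),\qquad\Delta\ddot q=\bigo(\eps^{4/3}),\\
\sigma(x_1)\,D_u\,|\Delta q|\le2\eps^3+\bigo(\eps^{10/3}).
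\end{gathered}
$$
\end{proposition}

\begin{proof}
(i) Put $\zeta(\tau):=\Delta q$. Primes denote derivatives in $\tau$, and the superscript $0$ denotes evaluation at $x_1(t_*)$. We have $\zeta''=\eps^2(\Delta\Phi-\Delta w)$ and $\Delta\Phi=\bigo(|\zeta|+\eps^4)$. Taylor expansion of $\Delta w$ and $\Delta R$ gives polynomials $Z$ and $\rho$ in $\tau$, of degrees at most four and three, with
\begin{equation}
\label{poly}
\zeta=Z+\bigo(\eps^5+\eps^2\|\zeta\|),\qquad
\eps\Delta R=\rho+\bigo(\eps^5).
\end{equation}
The first estimate holds in $C^2$, and it implies $\|\zeta\|\le2\|Z\|+\bigo(\eps^5)$. Let $M:=\|Z\|+\|\rho\|$. The flux equation gives
\begin{equation}
\label{flux}
(\Delta\lambda)'=-\eps\Delta R\,i_1-\eps R_2\Delta i=-\rho\,i_1+\bigo(\eps^5).
\end{equation}
In the equation $\Lambda_i\,di/dt=u-Ri-\Lambda_qv$, the functions $\Lambda_i$ and $Ri+\Lambda_qv$ are uniformly Lipschitz in time. Hence, for a bounded constant $c_1$,
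\begin{equation}
\label{cur}
i_1=i^0+\eps\,(V/\Lambda_i^0+c_1\tau)+\bigo(\eps^2).
\end{equation}
On the other hand, $\Delta\lambda=B\zeta+\bigo(\eps^4)$, where
$$
B:=\int_0^1\Lambda_q(i_1,q_1+\varsigma\zeta)\,d\varsigma .
$$
Both positions are affine in $\tau$ up to $\bigo(\eps^2)$. So \eqref{cur} yields
$$
B=B_0+\eps(B_1V+B_2\tau)+\bigo(\eps^2)
$$
with bounded constants $B_0,B_1,B_2$. Moreover $B_1$ is an average of $\Lambda_{iq}/\Lambda_i^0$, so it is bounded away from zero.

Compare this expression for $\Delta\lambda$ with the integral of \eqref{flux}, and divide by $\eps$. We find that
$$
g:=B_1VZ+\frac1{\Lambda_i^0}\int_0^\tau\rho V\,d\tau'
$$
is within $\bigo(\eps^3+\eps M)$ of a single polynomial of degree at most five on the whole block. On each pulse $g$ is itself a polynomial of degree at most five. By equivalence of norms on such polynomials, the jumps of $g'$ and $g''$ at the five switching times are $\bigo(\eps^3+\eps M)$. Denoting jumps by brackets,
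$$
[g']=B_1[u]Z,\qquad [g'']=[u]\,(2B_1Z'+\rho/\Lambda_i^0),
$$
and $|[u]|\ge U$. Interpolation at these five separated points bounds first $\|Z\|$, and then $\|\rho\|$, by $\bigo(\eps^3+\eps M)$. Thus $M=\bigo(\eps^3)$. The claims follow from \eqref{poly} and $\Delta w=\Delta\Phi-\Delta\ddot q$.

(ii) The train has a duration $h$ of order $\eps^{2/3}$. By (i), $\Delta\lambda=\bigo(\eps^3)$ and $\Delta R=\bigo(\eps^2)$ on all of it. The flux equation gives $\int\Delta R\,i_1\,dt=\bigo(\eps^3)$ over every subinterval. As $i_1\ge i_0$ varies by $\bigo(h)$,
$$
\int\Delta R\,dt=\bigo(\eps^3+\eps^2h^2)=\bigo(\eps^3)
$$
over every subinterval. Now $\Delta R$ is within $\bigo(h^4)$ of a cubic polynomial. The primitive of this cubic oscillates by $\bigo(\eps^3+h^5)=\bigo(\eps^3)$ on an interval of length $h$, so the cubic is $\bigo(\eps^3/h)$. Hence $\Delta R=\bigo(\eps^{7/3})$.

On the last block we now have $\rho=\bigo(\eps^{10/3})$, and \eqref{flux} gives
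\begin{equation}
\label{f1}
\Delta\lambda=\Delta\lambda(0)-i^0\int_0^\tau\rho\,d\tau'+\bigo(\eps^{13/3}).
\end{equation}
Taylor expansion of $\Lambda$ gives
\begin{equation}
\label{f2}
\Delta\lambda=\Lambda_q(i_1,q_1)\,\zeta+\Lambda_i^0\,\Delta i+\bigo(\eps^5).
\end{equation}
Together these imply $\Lambda_q^0\zeta=\Delta\lambda(0)+\bigo(\eps^{10/3})$. Since $i_1\ge i_0$, the factor $\Lambda_q^0$ is bounded away from zero, and so $\zeta-\zeta(0)=\bigo(\eps^{10/3})$. By \eqref{poly} and equivalence of norms, this estimate holds in $C^2$. That proves the bounds on $\Delta\dot q$ and $\Delta\ddot q$.

Using \eqref{cur} once more, we have for a bounded constant $c_2$
$$
\Lambda_q(i_1,q_1)\zeta=\Lambda_q^0Z+\eps\zeta(0)\Big(\frac{\Lambda_{iq}^0}{\Lambda_i^0}V+c_2\tau\Big)+\bigo(\eps^{13/3}).
$$
Substitute this in \eqref{f2} and compare with \eqref{f1}. It follows that $\Delta i+\eps\sigma^0\zeta(0)V$ is within $\bigo(\eps^{13/3})$ of a polynomial of degree at most four. Therefore
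$$
\eps\sigma^0|\zeta(0)|D_u\le2\eps^4+\bigo(\eps^{13/3}),
$$
which gives the last claim.
\end{proof}

The observer is of set-membership type. At an update time $t_j$, its window consists of the last $N_\eps$ pulses of the current train, or of all of them if there are fewer. A \emph{candidate} is a solution on the window that is driven by the applied input, stays in $\calk$, has parameters in $\calp_1$, and has a current within $\delta$ of $y$. The observer returns:
\begin{itemize}
\item the velocity $\hat v_j$, the acceleration $\hat a_j$ and the parameter $p_j$, at time $t_j$, of any one candidate;
\item the midpoint $\hat q_j$ between the infimum and the supremum of the positions of all candidates at time $t_j$.
\end{itemize}
If $L\le1$, the true solution is a candidate as long as it stays in $\calk$. Proposition \ref{obs} applies to any two candidates. The midpoint halves the resulting bound on the position error, which is needed for the sharp constant.

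\section{Sensorless Controller and Minimax Accuracy}
\label{sec6}

The controller has tuning constants $\eta\in(0,1/4]$, $\theta_0>0$, $N\ge1$ and $\varrho>0$. An \emph{initializing block} is a sequence of six pulses $U,-U,\dots,-U$, each of length $\eps$.

\subsection{Start-up}

For each $\pi=(x_0,p)\in\calx$, Assumption \ref{ass3} gives an input $u_\pi$, on a finite interval, that steers $x_0$ to within $\varrho$ of $x_p$ or of its mirror image. By continuous dependence there is $\varrho_\pi\in(0,\varrho)$ such that $u_\pi$ achieves the distance $2\varrho$ for all initial states within $\varrho_\pi$ of $x_0$ and all parameter signals within $\varrho_\pi$ of $p$. Cover $\calx$ by finitely many balls with centers $\pi$ and radii $\varrho_\pi/4$.

The controller first applies an initializing block and selects a candidate. By Proposition \ref{obs}(i), the initial state and parameter of the candidate are within $\bigo(\eps)$ of $(x(0),p(0))$. For small $\eps$ they are thus within $\varrho_\pi/2$ of one of the centers $\pi$. The controller applies the corresponding $u_\pi$, and then a second initializing block, which starts a new train and ends at a time $t_0$.

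There are finitely many inputs $u_\pi$. Hence, for small $\eps$ and $L$, the true data are within $\varrho_\pi$ of $\pi$ in the sense required above. So $x(t_0)$ is within $\bigo(\varrho)$ of $x_{p(t_0)}$ or of its mirror image. In the latter case the controller changes the signs of $u$ and $y$ from the second block on, so we consider only the former.

\subsection{Regulation}

Define the gain schedule
$$
\theta(t):=\max\{\theta_0(1+t_0-t),\,N\eps\},
$$
the matrix $\Theta:=\operatorname{diag}(\theta^3,\theta^2,\theta)$, and the row $K:=[1\ \ 3\ \ 3]$. At $t_j$, $j\ge0$, run the observer, put $\varphi_j:=\varphi_{p_j}$, and compute
$$
\hat\xi_j:=\Theta(t_j)^{-1}
\begin{bmatrix}
\hat q_j-q_\star-(1-\eta)\eps^3\varphi_j(0)\\
\hat v_j-(1-\eta)\eps^2\varphi_j'(0)\\
\hat a_j-(1-\eta)\eps\,\varphi_j''(0)
\end{bmatrix}.
$$
Until $t_{j+1}:=t_j+\eps T_{p_j}$, apply
\begin{equation}
\label{law}
u=(1-\eta)\,s_{p_j}\Big(\frac{t-t_j}\eps\Big)+\eta u_{p_j}-\sat\Big(\frac{K\hat\xi_j}{b_{p_j}}\Big),
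\end{equation}
where the saturation level is $\eta U(1-\max_P\nu_p)$. Then $|u|\le U$, and $u$ differs from the square wave by at most $2\eta U$. So the input continues the pulse train begun by the second block. If there is no candidate, which will not occur, the controller sets $u=0$ from then on.

\begin{proposition}
\label{upper}
For every $\eta'>0$ there are tuning constants and $\delta_0,L_0>0$ such that the following holds for $\delta\le\delta_0$ and $L\le L_0$. In every scenario the closed loop has a unique solution on $[0,\infty)$. It stays in a compact subset of $\Omega\times\rea$, and
$$
\limsup_{t\to\infty}|q(t)-q_\star|\le(C_\star+\eta')\,\delta^{3/4}.
$$
\end{proposition}

\begin{proof}
We choose $\eta$, $\theta_0$, $N$ and $\varrho$ in this order, and then $L_0$ and $\delta_0$. The $\bigo$-constants depend on none of them. The input is selected at discrete times, so the solution is unique.

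\emph{Step 1: error equation.} On $[t_j,t_{j+1}]$ define the reference
$$
q_r(t):=q_\star+(1-\eta)\eps^3(\varphi_j+h_j)\Big(\frac{t-t_j}\eps\Big).
$$
Here $h_0=0$. For $j\ge1$, $h_j$ is the polynomial of degree at most five that vanishes with two derivatives at $T_{p_j}$ and makes $q_r$ of class $C^2$ at $t_j$. Put
$$
e:=q-q_r,\qquad\xi:=\Theta^{-1}\col(e,\dot e,\ddot e).
$$

Consider an interval starting at $t_0$ on which $x\in\calk$ and $|\xi|\le1$. Proposition \ref{obs}(i) gives $p_j-p(t)=\bigo(\eps)$ on cycle $j$, so $p_j-p_{j-1}=\bigo(\eps)$. The values of $\varphi_p,\varphi_p',\varphi_p''$ at $0$ are smooth in $p$. Hence $h_j=\bigo(\eps)$ in $C^3$, and
$$
|q-q_\star|+|v|+|\ddot q|=\bigo(\theta|\xi|+\eps).
$$
Now $\Phi(i,q)=w+\ddot q$, and the current starts near $i_{p(t_0)}$. For small $\theta_0$ and $\eps$, continuity of the current gives
\begin{equation}
\label{close}
|x(t)-x_{p(t)}|=\bigo(\theta|\xi|+\eps).
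\end{equation}
In particular $x$ stays away from the boundary of $\calk$. From \eqref{jerk}, \eqref{split} and \eqref{law},
\begin{equation}
\label{e3}
e^{(3)}=-b_{p_j}\sat\big(K\hat\xi_j/b_{p_j}\big)+\bigo(\theta|\xi|+\eps+L).
\end{equation}
By the definition of $\xi$,
\begin{equation}
\label{xi}
\theta\dot\xi=\col(\xi_2,\xi_3,e^{(3)})-\dot\theta\operatorname{diag}(3,2,1)\,\xi .
\end{equation}

\emph{Step 2: boundedness.} Proposition \ref{obs}(i) gives $\hat\xi_j-\xi(t_j)=\bigo(\eps/\theta)$. By \eqref{xi}, $\xi$ varies by $\bigo(\eps/\theta)$ over a cycle. Thus $\hat\xi_j=\xi(t)+\bigo(1/N)$ on cycle $j$. There is therefore a constant $c_0\in(0,1]$ such that, for large $N$, the saturation is inactive while $|\xi|\le c_0\eta$. In that region
$$
\theta\dot\xi=H\xi+\bigo(\theta_0|\xi|+1/N+\eps+L),
$$
where $H$ is the companion matrix of $(s+1)^3$.

Let $\Pi>0$ solve $H^\top\Pi+\Pi H=-I_3$. For small $\theta_0$,
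$$
\theta\frac d{dt}\big(\xi^\top\Pi\xi\big)\le-\frac12|\xi|^2+\bigo(1/N+\eps+L)\,|\xi| .
$$
Fix a positive sublevel set of $\xi^\top\Pi\xi$ inside the ball $|\xi|<c_0\eta$. It is invariant if $N$ is large and $\eps,L$ are small. It contains $\xi(t_0)=\bigo(\varrho+\eps)/\theta_0^3$ if $\varrho$ and $\eps$ are small. Hence the solution is global, the estimates of Step 1 hold for all $t\ge t_0$, and the saturation is never active.

\emph{Step 3: estimation error.} We may require $N\ge1/\eta$ and
$$
L+\eps^{1/3}+N\eps\le N^{-4}.
$$
For large $t$ we have $\theta=N\eps$, and the window has $N_\eps$ pulses. By \eqref{close}, Proposition \ref{obs}(ii) applies to any two candidates, with $\sigma(x_1)=\sigma_{p_j}+\bigo(\eta)$.

Over each of the last six pulses, the integral of $u-u_{p_j}$ in $\tau$ is $\pm2a_{p_j}/b_{p_j}+\bigo(\eta)$, with alternating signs. So $V$ minus an affine function takes the values $\mp a_{p_j}/b_{p_j}+\bigo(\eta)$ alternately at seven points. A polynomial of degree at most four cannot change sign six times. Therefore $D_u\ge a_{p_j}/b_{p_j}-\bigo(\eta)$.

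Put $d_j:=(\hat q_j-q(t_j))/\eps^3$. For small $\eta$, the choice of the midpoint and \eqref{split} give
\begin{equation}
\label{dj}
|d_j|\le\frac{b_{p_j}}{\sigma_{p_j}a_{p_j}}+\bigo(\eta)\le\frac34C_\star+\bigo(\eta).
\end{equation}
The other bounds of Proposition \ref{obs}(ii) give
$$
\hat\xi_j=\xi(t_j)+\col(d_j/N^3,0,0)+\bigo(\eps^{1/3}).
$$

\emph{Step 4: regulation error.} In the time $t':=t/(N\eps)$, equations \eqref{e3} and \eqref{xi} become
$$
\frac{d\xi}{dt'}=H\xi+\col(0,0,1)\Big(-\frac{d_j}{N^3}+g\Big),
$$
where $g=\bigo(|\xi(t)-\xi(t_j)|+N^{-4})$. Let $X:=\limsup|\xi|$. A cycle lasts $\bigo(1/N)$ in this time, so
$$
\limsup|g|=\bigo(X/N+N^{-4}).
$$
Since $H$ is Hurwitz, $X=\bigo(N^{-3}+X/N)$. For large $N$ we conclude that $X=\bigo(N^{-3})$ and $\limsup|g|=\bigo(N^{-4})$.

The transfer function from the input in parentheses to $\xi_1$ is $1/(s+1)^3$. Its impulse response is nonnegative with unit integral, so it does not amplify bounded signals. As $e=N^3\eps^3\xi_1$, \eqref{dj} yields
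$$
\limsup|e|\le\big(\tfrac34C_\star+\bigo(\eta)\big)\eps^3 .
$$
By \eqref{split}, $|q_r-q_\star|\le(\frac14C_\star+\bigo(\eps))\eps^3$. Adding the two bounds proves the claim, provided that $\eta$ was chosen small enough.
\end{proof}

We can now solve the problem of Section \ref{sec2}.

\begin{proposition}
\label{main}
Consider the system \eqref{model} under Assumptions \ref{ass1}--\ref{ass3}, with noise bounded by $\delta$ and parameters in $\calp_L$. As $\delta$ and $L$ tend to zero through positive values, at any relative rate,
$$
\frac{E_\star(\delta,L)}{\delta^{3/4}}\ \longrightarrow\ C_\star=\frac43\max_{p\in P}\Big(\frac{b_p\,G(\nu_p)}{\sigma_p^3\,U^2}\Big)^{1/4}.
$$
\end{proposition}

\begin{proof}
The bound \eqref{low} is uniform in $L$, so the lower limit is at least $C_\star$. By Proposition \ref{upper}, the upper limit is at most $C_\star$.
\end{proof}

\section{Application to the Levitated Ball}
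\label{sec7}

The co-energy \eqref{Wball} satisfies Assumption \ref{ass1}, and
$$
\sigma_p=\frac1k,\quad b_p=\sqrt{\frac{2w}{km}},\quad
\nu_p=\frac{R(c-q_\star)}U\sqrt{\frac{2mw}k}.
$$
Since $\Phi_q>0$ for $i\ne0$, Assumption \ref{ass2} says only that $w_->0$ and that $\nu_p<1$ at $p=(R_+,w_+)$. The function $G$ is increasing, because
$$
\frac{G'(\nu)}{G(\nu)}=\frac{2\nu(5-\nu)}{(1-\nu^2)(3-\nu)} .
$$
The worst operating point is therefore $(R_+,w_+)$, and Proposition \ref{main} gives \eqref{ball}.

The optimal square wave has duty cycle $(1+\nu_p)/2$ and period
$$
\eps T_p=\frac4{1-\nu_p^2}\Big(\frac{k\delta}{b_pG(\nu_p)U^2}\Big)^{1/4}.
$$
This settles, in our setting, the choice of probing frequency that was explored experimentally in \cite{yi}. By \eqref{split}, one quarter of the optimal error is shaking and three quarters is uncertainty about the position. The constant does not depend on $R_-$. To leading order, an unknown and slowly drifting resistance thus costs no more than the known resistance $R_+$.

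\begin{remark}
Suppose that the rescaled steady-state ripple of the nominal runs tends to a sinusoid in $C^2$. Its jerk is at most $\alpha_p$, so in the limit $r\ge a^3/\alpha_p^2$. Since $(1-\nu)^2G(\nu)\le1$, the second inequality in \eqref{trade} gives an error of at least $(3^{1/4}C_p-o(1))\delta^{3/4}$. At the worst operating point this is more than $31\%$ above the optimum.
\end{remark}

\section{Concluding Remarks}
\label{sec8}

For a single-coil MagLev system satisfying Assumptions \ref{ass1}--\ref{ass3}, we have found the exact leading term of the best sensorless accuracy under small bounded noise and slow, smooth drift. Square-wave injection attains it asymptotically, and no causal controller does better. In particular, no controller has a finite gain from the current noise to the steady-state position error.

The scope of the result is as follows.
\begin{itemize}
\item It is asymptotic. We do not estimate $\delta_0$ or $L_0$, and we report no simulations or experiments.
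\item The controller is designed to show that the bound is attainable. Its start-up is open loop and its observer optimizes over trajectories. An efficient implementation with the same constant remains to be found.
\item The upper bound uses the smoothness of the drift. The lower bound remains valid for any larger class of drifts, but it need not be sharp there.
\item The mass and the magnetic characteristic are known, and eddy currents and hysteresis are neglected. Stochastic noise is not treated.
\item In a bearing with opposed coils the fluxes can vary without changing the net force. Lemma \ref{tail} does not extend to that case, and a better exponent may be possible.
\end{itemize}

\appendix
\section*{Proof of Lemma \ref{drift}}

Write the plant as
$$
\dot z=f(z)+\col(u,0,-w),\qquad f:=\col(-RI,\,v,\,F),
$$
and let the hypotheses hold for $t\ge t_0$.

\emph{Dichotomy.} Let $J_p$ be the Jacobian of $f$ at $z_p$. Its characteristic polynomial is proportional to
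$$
(\Lambda_is+R)(s^2-\Phi_q)+\Lambda_q\Phi_i\,s .
$$
At a purely imaginary root, the real part gives $s^2=\Phi_q$, and the imaginary part then gives $s=0$. This contradicts $\Phi_q\ne0$, so $J_p$ is hyperbolic. With its stable and unstable projections $\Pi_s,\Pi_u$, define
\begin{align*}
\calg[g](t):={}&\int_{t_0}^te^{J_p(t-t')}\Pi_sg(t')\,dt'\\
&-\int_t^\infty e^{J_p(t-t')}\Pi_ug(t')\,dt' .
\end{align*}
By compactness of $P$, the kernel is $\bigo(e^{-2\vartheta|t-t'|})$ for a fixed $\vartheta>0$. So $\calg$ is bounded in the supremum norm and in the norm $\|g\|_\vartheta:=\sup_{t\ge t_0}e^{-\vartheta(t-t_0)}|g(t)|$. Integration by parts gives $\|\calg[\dot\mu]\|=\bigo(\|\mu\|)$ for bounded Lipschitz $\mu$.

\emph{The drift.} Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\omega\in(0,1]$ and $t_1>t_0$, put $\zeta(t):=d\,\chi(\omega(t-t_1))$. With $\bar\imath:=I(\bar\lambda,\bar q)$, define
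$$
\tilde w:=\Phi(\bar\imath,\bar q+\zeta),\qquad
S:=\col\big(\Lambda(\bar\imath,\bar q+\zeta)-\bar\lambda,\,\zeta,\,0\big).
$$
For small $\omega$ the load $\tilde w$ has the required properties. Moreover,
$$
I(\bar z+S)=I(\bar z),\quad f(\bar z+S)-f(\bar z)=\col(0,0,\tilde w-w).
$$
For $\psi=f$ or $\psi=I$, let
$$
g_\psi:=\psi(z+S)-\psi(z)-\psi(\bar z+S)+\psi(\bar z).
$$
The first and second derivatives of $z\mapsto\psi(z+S)-\psi(z)$ are $\bigo(|d|)$. Hence, for $t\ge t_0$,
\begin{equation}
\label{mixed}
g_\psi=(\lambda-\bar\lambda)\big(\psi_\lambda(\bar z+S)-\psi_\lambda(\bar z)\big)+\bigo(A^2|d|).
\end{equation}
The mechanical equation gives $\lambda-\bar\lambda=\dot v/F_\lambda(\bar z)+\bigo(A^2)$. It follows that $g_f=\dot\mu+\bigo(A^2|d|)$, where
$$
\mu:=v\,\frac{f_\lambda(\bar z+S)-f_\lambda(\bar z)}{F_\lambda(\bar z)}=\bigo(A^2|d|).
$$
Consequently $\|\calg[g_f-\dot S]\|=\bigo(A^2|d|+\omega)$.

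\emph{The second solution.} The function $\tilde z:=z+S+Y$ solves the plant equations on $[t_0,\infty)$, with input $u$ and load $\tilde w$, if
$$
Y=\calg\big[\mathcal N(Y)+g_f-\dot S\big],
$$
where $\mathcal N(Y):=f(z+S+Y)-f(z+S)-J_pY$. We have $\mathcal N(0)=0$, and $\mathcal N$ has Lipschitz constant $\bigo(d_0)$ for $|Y|\le d_0$. Choose $d_0$ so small that $\calg\circ\mathcal N$ has Lipschitz constant at most $1/2$ in both norms. For small $d_0$ and $\omega$, the contraction principle gives a solution in the ball $\|Y\|\le d_0$, with
$$
\|Y\|=\bigo(A^2|d|+\omega).
$$
Since $\zeta=d$ for large $t$, the bound on $\tilde q-q-d$ follows for small $\omega$. Next, $\tilde\imath-i=g_I+\bigo(|Y|)$, and
$$
I_\lambda(\bar z+S)-I_\lambda(\bar z)=\frac1{\Lambda_i(\bar\imath,\bar q+\zeta)}-\frac1{\Lambda_i(\bar\imath,\bar q)},
$$
which equals $-\bar\sigma\zeta+\bigo(d^2)$. With \eqref{mixed}, this proves the bound on the current for $t\ge t_0$.

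\emph{The initial interval.} The forcing $g_f-\dot S$ is bounded and vanishes before $t_1$. Therefore
$$
\|Y\|_\vartheta\le\tfrac12\|Y\|_\vartheta+\bigo\big(e^{-\vartheta(t_1-t_0)}\big),
$$
and $\tilde z(t_0)-z(t_0)=Y(t_0)\to0$ as $t_1\to\infty$. Extend $\tilde z$ backward to $[0,t_0]$, where $\tilde w=w$. By continuous dependence, for large $t_1$ the extension exists and satisfies $|\tilde x-x|\le\gamma$ on $[0,t_0]$. This gives the remaining claims. \hfill$\blacksquare$

\end{document}
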